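# Funk Length and the Optimal Probability of Path-wise Tracking for a Class of Systems with Input-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study square nonlinear Itô systems which are driven by a scalar Brownian motion and have a stochastic relative degree. The input multiplies the noise in the highest output derivatives through an invertible matrix, and it enters the internal dynamics at most through a linear drift term. We ask for the largest probability with which a causal controller can keep the state in a bounded convex set while tracking a reference compatible with the initial state, over a finite horizon and with vanishing integral error. Under a non-grazing condition we compute this probability exactly. It is the survival probability of a nominal trajectory killed at a rate given by the Funk metric of the set. One family of high-gain state feedbacks, which does not depend on the set, attains it in the limit. If the coordinates are global and the nominal trajectory does not explode, these feedbacks track in probability, and we bound from below the peaking of every controller that does so.

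## I. Introduction

A deterministic system with a well-defined relative degree can locally reproduce any smooth reference compatible with its initial state [1]. Mellone and Scarciotti [2], building on their linear theory [3], carried this idea over to Itô systems. They defined a stochastic relative degree and a normal form. When the diffusion does not depend on the input, they designed a causal controller whose trajectories approach the desired ones in probability. In [2, Section V-C] they explain why the design does not extend to inputs that enter the diffusion: every compensation of past noise injects new noise.

This suggests a quantitative question. If every correction carries a risk, *what is the best probability of following a given path, over all causal controllers?* Since the normal form is a local object, it is natural to require the state to remain in a bounded set $D$. For convex $D$, and under Assumptions 1–3 below, we show that as the tolerated error tends to zero the answer is

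$$
\mathbb E\Big[\exp\Big(-\int_0^T F_D\big(\bar x_t,V(t,\bar x_t)\big)\,dt\Big);\ \bar x\text{ stays in }D\Big].
$$

Here $\bar x_t$ is the state trajectory associated with perfect tracking, and $V$ is the drift left uncompensated once the input has been used to cancel the noise. The function $F_D$ is the Funk metric of $D$.

Input-dependent noise has mostly been studied in the mean-square sense, see *e.g.* [4], [5]. For linear systems, Lü and Wang [6] show that approximate controllability requires an input direction which acts on the drift and not on the diffusion. Our systems have no such direction.

The closest results come from probability theory. Dubins' upcrossing inequality [7] and the extension of Ville's inequality to monotone boundaries in [8] are scalar precursors of our upper bound. The idea of advancing a martingale at the risk of sending it to the boundary behind it is the splitting construction of [9]. Bauer and Bernard [10] showed that solutions of $de_t=\mu\,dt+ke_t\,dW_t$, with $\mu>0$, develop Poisson spikes as $k\to\infty$, and a larger class of one-dimensional diffusions is treated in [11]. Their spike intensity gives the exit probability under our feedback in the simplest scalar case. The results of [10], [11] rely on one-dimensional tools and involve no optimisation over controllers.

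For the class of systems in Assumption 1, the contributions are the following. 1) We bound the tracking probability of every causal controller, for any relative degree, any number of inputs and random internal dynamics. 2) We give an explicit state feedback which attains the bound in the high-gain limit. 3) With global coordinates and a non-explosive nominal trajectory, we obtain the convergence in probability sought in [2]. We also show that it forces the expected peak of the state to diverge, unless $V$ vanishes along $\bar x_t$. 4) We show by an example that the hypothesis on the internal dynamics cannot be dropped.

Section II describes the systems and recalls the Funk metric. Section III formulates the problem. The upper bound is proved in Section IV and attained in Section V. Examples and conclusions follow in Sections VI and VII, and three technical lemmas are proved in the Appendix.

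**Notation.** The Jacobian and Hessian in $x$ are $\partial\varphi$ and $\partial^2\varphi$, and $m^\dagger=(m^\top m)^{-1}m^\top$. We write $Q\Subset U$ if $Q$ is open and its closure $\operatorname{cl}Q$ is a compact subset of $U$. The first time in $[0,T]$ at which $x_t\notin Q$ is $\tau_Q$, with $\tau_Q=\infty$ if there is none. The same time for $\bar x_t$ is $\bar\tau_Q$. We set $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. The constants $C$, and those implied by $O(\cdot)$, are deterministic. They may depend on the data and on fixed auxiliary sets and functions, but never on the input, the index $k$ or the tolerance $\varepsilon$. Standard results of stochastic calculus are used as in [12].

## II. Preliminaries

Consider, on a finite interval $[0,T]$, the Itô system

$$
dx_t=(f(x_t)+g(x_t)u_t)\,dt+(l(x_t)+m(x_t)u_t)\,dW_t,\qquad y_t=h(x_t), \tag{1}
$$

where $x_t\in\mathbb R^n$ and $u_t,y_t\in\mathbb R^p$. The mappings are smooth, $W_t$ is a scalar Brownian motion and $x_0$ is deterministic.

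A *causal input* is a process $u_t$ which is progressively measurable for some filtration in which $W_t$ is a Brownian motion. It comes with a continuous adapted solution of (1), defined up to a possible explosion. We only require $\int_0^{T\wedge\tau_Q}|u_t|^2dt<\infty$ almost surely for bounded open $Q$. Thus the controller may be dynamic or randomised, and it may know the whole past of the noise.

For a smooth scalar function $\varphi$, Itô's formula reads

$$
\begin{aligned}
d\varphi(x_t)={}&\big[\partial\varphi\,f+\tfrac12 l^\top\partial^2\varphi\,l+(\partial\varphi\,g+l^\top\partial^2\varphi\,m)u_t+\tfrac12u_t^\top m^\top\partial^2\varphi\,m\,u_t\big]dt\\
&+\partial\varphi\,(l+mu_t)\,dW_t .
\end{aligned} \tag{2}
$$

Set $\phi_{i,1}=h_i$ and $\phi_{i,j+1}=\partial\phi_{i,j}\,f+\frac12l^\top\partial^2\phi_{i,j}\,l$.

**Assumption 1.** There are integers $r_1,\dots,r_p\ge1$ and a diffeomorphism $\Phi=(\zeta,\eta)$ from an open set $U$ onto a product of open intervals, with $\zeta=(\phi_{i,j})_{i\le p,\,j\le r_i}$, such that the following hold on $U$.

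- **(A1)** Each $\varphi=\phi_{i,j}$ with $j<r_i$ satisfies $\partial\varphi\,l=0$, $\partial\varphi\,m=0$, $\partial\varphi\,g+l^\top\partial^2\varphi\,m=0$ and $m^\top\partial^2\varphi\,m=0$.
- **(A2)** With $\psi=(\phi_{i,r_i})_{i\le p}$, the matrix $b=\partial\psi\,m$ is invertible.
- **(A3)** Each component $\varphi$ of $\eta$ satisfies $\partial\varphi\,m=0$ and $m^\top\partial^2\varphi\,m=0$.

*Remark 1.* For $p=1$, (A1) consists of the noise and control decoupling conditions of [2]. It gives $d\phi_{i,j}=\phi_{i,j+1}dt$ for every input. Condition (A2) selects the case in which the input multiplies the noise in the last equation of each chain.

Condition (A3) is weaker than the existence of the stochastic normal form of [2], because the input may still appear linearly in the drift of $\eta$. It is void if $\sum r_i=n$. For a linear system satisfying (A1) and (A2) it holds globally, with $\eta$ made of linear forms that annihilate $m$.

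Let $D\subset\mathbb R^n$ be bounded, open and convex. Its *Funk metric* [13] is

$$
F_D(x,z)=\inf\{s>0:\ x+z/s\in D\},\qquad x\in D,\ z\in\mathbb R^n .
$$

This is $|z|$ divided by the distance from $x$ to $\partial D$ in the direction of $z$. We use the following standard facts on gauges of convex bodies [13], [14].

- **(F1)** $F_D$ is continuous, and it is convex and positively homogeneous in $z$. Moreover $F_D(x,z)\ge|z|/\operatorname{diam}D$. For $x'\in\operatorname{cl}D$ we have $F_D(x,x'-x)\le1$, with equality exactly when $x'\in\partial D$.
- **(F2)** $F_D(x,z)=\max\{\theta^\top z:\ \theta^\top(x'-x)\le1\text{ for all }x'\in\operatorname{cl}D\}$.
- **(F3)** If $\partial D$ is smooth, then $F_D$ is smooth for $z\ne0$. By homogeneity, a derivative of order $j$ in $z$ and any order in $x$ is $O(|z|^{1-j})$, locally uniformly in $x$. Also $\partial_z^2F_D(x,z)\,z=0$ and $\partial_zF_D(x,z)\,z'\le F_D(x,z')$.
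- **(F4)** $D$ is an increasing union of convex open sets $D'$ with smooth boundary, and $F_{D'}\downarrow F_D$ along this union.

## III. Problem Formulation and Nominal Trajectory

Given a reference $y_R$, let $\zeta_R=(y_{R,i}^{(j-1)})_{i\le p,\,j\le r_i}$ and $\psi_R=(y_{R,i}^{(r_i-1)})_{i\le p}$.

**Assumption 2.** (a) $y_{R,i}\in C^{r_i}[0,T]$, $\zeta_R(t)\in\zeta(U)$ for all $t$, and $\zeta_R(0)=\zeta(x_0)$. (b) $D\Subset U$ is convex and contains $x_0$.

An initial tracking error can be accommodated by including the desired transient in $y_R$. Assumptions 1 and 2 are in force throughout, unless stated otherwise.

**Problem 1** (Optimal Tracking Probability). For a causal input $u$ and $\varepsilon>0$, define the event

$$
S_\varepsilon(u)=\Big\{\tau_D>T,\ \int_0^T|y_t-y_R(t)|\,dt<\varepsilon\Big\}.
$$

Determine $P^*(D)=\lim_{\varepsilon\to0}\sup_u\mathbb P(S_\varepsilon(u))$, and find feedback laws which attain it in the limit.

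By (A2), exactly one feedback removes the noise from $\psi(x_t)$, namely $u_0=-b^{-1}\partial\psi\,l$. Write $u_t=u_0(x_t)+v_t$, $f_0=f+gu_0$ and $l_0=l+mu_0$. Then

$$
dx_t=(f_0+gv_t)\,dt+(l_0+mv_t)\,dW_t,\qquad \partial\psi\,l_0=0. \tag{3}
$$

When $v=0$, the error $\psi(x_t)-\psi_R(t)$ has drift $\mu(t,x_t)$, where

$$
\mu_i=\partial\psi_i\,f_0+\tfrac12l_0^\top\partial^2\psi_i\,l_0-y_{R,i}^{(r_i)} .
$$

**Definition 1.** The *residual drift* is $V(t,x)=m(x)b(x)^{-1}\mu(t,x)$. The *nominal trajectory* is the maximal solution in $U$ of

$$
d\bar x_t=\big(f_0(\bar x_t)-V(t,\bar x_t)\big)dt+l_0(\bar x_t)\,dW_t,\qquad\bar x_0=x_0. \tag{4}
$$

Along any solution of this differential equation, $d\psi=\dot\psi_R\,dt$. By (A1) it follows that $\zeta(\bar x_t)=\zeta_R(t)$. In the normal form of [2], $\eta(\bar x_t)$ is the internal dynamics driven by the reference. Our aim is to prove that $P^*(D)$ equals

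$$
J(D)=\mathbb E\Big[\exp\Big(-\int_0^TF_D\big(\bar x_t,V(t,\bar x_t)\big)dt\Big);\ \bar\tau_D>T\Big]. \tag{5}
$$

To compare $x_t$ with $\bar x_t$ we split the state in two parts. Let $w$ collect the $n-p$ coordinates of $\Phi$ other than $\psi$. Define $\pi(t,x)\in U$ and $\chi(t,x)$ by

$$
w(\pi)=w(x),\qquad\psi(\pi)=\psi_R(t),\qquad\chi=x-\pi .
$$

Write $\pi_t=\pi(t,x_t)$ and $\chi_t=\chi(t,x_t)$, and note that $\chi_0=0$. Since $\Phi$ and $\Phi^{-1}$ are Lipschitz on compact sets,

$$
C^{-1}|\chi|\le|\psi(x)-\psi_R(t)|\le C|\chi|\quad\text{on }[0,T]\times\operatorname{cl}D. \tag{6}
$$

**Lemma 1.** $\chi(t,x)\in\operatorname{Im}m(x)$ for all $t\in[0,T]$ and $x\in U$.

*Proof.* By Assumption 1, $m$ has rank $p$ and $\ker\partial w=\operatorname{Im}m$. Since $\Phi(U)$ is a product of intervals, $x$ and $\pi(t,x)$ are joined by a smooth curve $c(s)$ on which $w$ is constant. Hence $\dot c\in\operatorname{Im}m(c)$. Differentiating $\partial w_j(c)\,m(c)=0$ gives

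$$
\partial w_j(c)\,\tfrac{d}{ds}m(c)=-\dot c^\top\partial^2w_j(c)\,m(c)=0,
$$

because $m^\top\partial^2w_j\,m=0$. Thus $\frac d{ds}m(c)=m(c)\Gamma(s)$ for a continuous matrix $\Gamma$, so $\operatorname{Im}m(c(s))$ is constant. This subspace contains $\dot c$, and therefore $\chi$. ∎

**Lemma 2.** For every causal input and $t\le T\wedge\tau_D$,

$$
d\pi_t=\big[f_0(\pi_t)-V(t,\pi_t)+O(|\chi_t|+|v_t|)\big]dt+\big[l_0(\pi_t)+O(|\chi_t|)\big]dW_t, \tag{7}
$$

$$
d\chi_t=\big[V(t,\pi_t)+O(|\chi_t|+|v_t|)\big]dt+\big[m(x_t)v_t+O(|\chi_t|)\big]dW_t. \tag{8}
$$

*Proof.* Each component of $\pi$ is a function of $(t,w)$. By the chain rule it satisfies the two identities in (A3). Itô's formula for (3) then gives

$$
d\pi_t=[a(t,x_t)+O(|v_t|)]\,dt+s(t,x_t)\,dW_t,
$$

where $a_i=\partial_t\pi_i+\partial\pi_i\,f_0+\frac12l_0^\top\partial^2\pi_i\,l_0$ and $s=\partial\pi\,l_0$.

Suppose $t'<T$ and $\psi(x')=\psi_R(t')$. The solution $X_t$ of the equation in (4) started at $(t',x')$ satisfies $\pi(t,X_t)=X_t$. Apply Itô's formula to this identity and use $\partial\pi\,V=0$. Comparing the continuous coefficients gives $a=f_0-V$ and $s=l_0$ at $(t',x')$.

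In particular these equalities hold at $(t,\pi_t)$. Since $a$ and $s$ are Lipschitz in $x$ on compact sets, uniformly in $t$, we obtain (7). Subtracting (7) from (3) gives (8). ∎

## IV. An Upper Bound for All Causal Controllers

We need three lemmas, which are proved in the Appendix. The first shows that confinement limits the energy of the input, and that an accurate output forces $\chi_t$ to be small on average.

**Lemma 3.** Every causal input satisfies

$$
\mathbb E\int_0^{T\wedge\tau_D}|v_t|^2dt\le C. \tag{9}
$$

Moreover, let $\rho\le T\wedge\tau_D$ be a stopping time such that $\int_0^\rho|y_t-y_R(t)|dt\le\varepsilon\le1$. Then $\mathbb E\int_0^\rho|\chi_t|dt\le C\varepsilon^{1/(2r-1)}$, where $r=\max_ir_i$.

The second shows that this energy is then spent in short bursts, which have no effect through $g$ in the limit. Set

$$
R_t=|v_t|+|\chi_t|+|\pi_t-\bar x_t|,
$$

so that $|x_t-\bar x_t|\le R_t$. For a sequence of inputs, we omit the index $k$ on the corresponding processes.

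**Lemma 4.** Let $x_0\in Q\Subset U$. Consider a sequence of causal inputs and stopping times $\rho_k\le T\wedge\tau_D\wedge\bar\tau_Q$ such that $\mathbb E\int_0^{\rho_k}|\chi_t|dt\to0$. Then $\sup_{t\le\rho_k}|\pi_t-\bar x_t|\to0$ in probability, and $\mathbb E\int_0^{\rho_k}R_t\,dt\to0$.

The third is a comparison principle, used for both the upper and the lower bound. For a continuous function $\lambda$ on $[0,T]\times\operatorname{cl}Q$ and $t\le T\wedge\bar\tau_Q$, define

$$
Z=e^{-\int_0^T\lambda(s,\bar x_s)ds}\,\mathbf 1_{\{\bar\tau_Q>T\}},\qquad
G_t=e^{\int_0^t\lambda(s,\bar x_s)ds}\,\mathbb E[Z\mid W_s,\ s\le t].
$$

The process $G$ is bounded and nonnegative, with $G_0=\mathbb EZ$ and $G_{T\wedge\bar\tau_Q}=\mathbf 1_{\{\bar\tau_Q>T\}}$.

**Lemma 5.** In the setting of Lemma 4, let $H_t$ be uniformly bounded processes on $[0,\rho_k]$ such that $H_0=1$, $H_t=1+O(R_t)$ and

$$
dH_t=\big[-\lambda(t,\bar x_t)+c_t+O(R_t)\big]dt+O(R_t)\,dW_t,\qquad c_t\ge0. \tag{10}
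$$

Then $\liminf_k\mathbb E[G_{\rho_k}H_{\rho_k}]\ge\mathbb EZ$. If $c\equiv0$, then $\mathbb E[G_{\rho_k}H_{\rho_k}]\to\mathbb EZ$.

For the upper bound we exclude nominal trajectories that touch the boundary without crossing it.

**Assumption 3.** Almost surely, if $\bar x_t$ reaches $\partial D$ during $[0,T]$, then it leaves $\operatorname{cl}D$ during $[0,T]$.

This is automatic if $\bar x_t$ stays in $D$. It also holds for all but countably many of the admissible dilations of a given set about $x_0$, since the corresponding grazing events are disjoint.

**Proposition 1.** Under Assumptions 1–3, $P^*(D)\le J(D)$.

*Proof.* Choose $\varepsilon_k\to0$ and causal inputs whose events $S_k=S_{\varepsilon_k}$ satisfy $\mathbb P(S_k)\to P^*(D)$. For $x_0\in Q\Subset U$, let

$$
\rho_k=T\wedge\tau_D\wedge\bar\tau_Q\wedge\inf\Big\{t:\int_0^t|y_s-y_R(s)|ds\ge\varepsilon_k\Big\}.
$$

On $S_k$ we have $\rho_k=T\wedge\bar\tau_Q$. By Lemma 3, the hypothesis of Lemma 4 holds.

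First take $Q\supset\operatorname{cl}D$ and set $Y=\int_0^{T\wedge\bar\tau_Q}\operatorname{dist}(\bar x_t,D)\,dt$. On $S_k$ we have $Y\le\int_0^{\rho_k}R_t\,dt$, so $\mathbb E[Y;S_k]\to0$. The law of $Y$ does not depend on $k$, hence $\mathbb P(S_k,\,Y>0)\to0$. By Assumption 3, $Y>0$ almost surely on $\{\bar\tau_D\le T\}$. Therefore

$$
\mathbb P(S_k,\ \bar\tau_D\le T)\to0. \tag{11}
$$

Now take $Q\Subset D$ and $\delta\in(0,T)$. By (F2), for each $(t,x)\in[0,T]\times\operatorname{cl}Q$ there is a vector $\theta$ with

$$
\max_{x'\in\operatorname{cl}D}\theta^\top(x'-x)<1,\qquad\theta^\top V(t,x)>F_D(x,V(t,x))-\delta .
$$

Both inequalities persist near $(t,x)$ and are preserved by convex combinations in $\theta$. A partition of unity therefore gives a smooth $\theta(t,x)$ satisfying them on $[0,T]\times\operatorname{cl}Q$. The first implies $|\theta|\le1/\operatorname{dist}(Q,\partial D)$.

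Multiply $\theta$ by a smooth function of time with values in $[0,1]$, equal to one on $[0,T-\delta]$ and to zero at $T$. Keep the name $\theta$ and set $\lambda=\theta^\top V$. Then $\mathbb EZ\le e^{C_Q\delta}J(D)$, with $C_Q$ independent of $\delta$. Define

$$
H_t=1-\theta(t,\bar x_t)^\top(x_t-\bar x_t),
$$

which is nonnegative for $t\le\rho_k$. By (3) and (4),

$$
d(x_t-\bar x_t)=[V(t,\bar x_t)+O(R_t)]\,dt+O(R_t)\,dW_t .
$$

The process $\theta(t,\bar x_t)$ has bounded drift and diffusion. Since $H$ is affine in $x_t$, its differential has no term quadratic in $v_t$, and (10) holds with $c\equiv0$.

On $S_k\cap\{\bar\tau_Q>T\}$ we have $G_{\rho_k}H_{\rho_k}=1$, and elsewhere this product is nonnegative. Lemma 5 yields

$$
\limsup_k\mathbb P(S_k,\ \bar\tau_Q>T)\le e^{C_Q\delta}J(D).
$$

Letting $\delta\to0$ and using (11), we obtain $P^*(D)\le J(D)+\mathbb P(\bar\tau_Q\le T<\bar\tau_D)$. The last term tends to zero as $Q\uparrow D$. ∎

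*Remark 2.* Let $A$ be an event determined by $W$ on $[0,T]$. Replacing $Z$ by $Z\mathbf 1_A$ shows that the limiting probability of success on $A$ is at most the expectation in (5) restricted to $A$. A controller thus cannot beat the bound on a prescribed set of noise realisations by sacrificing the others.

## V. Optimal Tracking via State Feedback

### A. High-gain control law

Consider the static feedback

$$
u^k(t,x)=u_0(x)-k\,m(x)^\dagger\chi(t,x),\qquad k>0. \tag{12}
$$

It is smooth in $x$, uses no measurement of the noise and does not depend on $D$. The closed loop has a unique solution up to $T\wedge\tau_D$. By Lemma 1, $m(x_t)v_t=-k\chi_t$. The injected noise is therefore directed along $\chi_t$, which is a direction in which the Funk metric has zero second derivative.

**Proposition 2.** Under Assumptions 1 and 2, the feedback (12) satisfies

$$
\mathbb E\Big[\int_0^T|y_t-y_R(t)|dt;\ \tau_D>T\Big]\le\frac Ck, \tag{13}
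$$

$$
\liminf_{k\to\infty}\ \mathbb E\Big[\Big(1-\frac{|\chi_T|}{\operatorname{diam}D}\Big)^+;\ \tau_D>T\Big]\ge J(D). \tag{14}
$$

*Proof.* Since $k|\chi_t|\le C|v_t|$, inequality (9) gives

$$
\mathbb E\int_0^{T\wedge\tau_D}|\chi_t|^2dt\le C/k^2. \tag{15}
$$

Each $y_i-y_{R,i}$ is the $(r_i-1)$-fold integral of $\psi_i-\psi_{R,i}$ with zero initial values. Hence (6) and (15) imply (13).

To prove (14), let $D'\subset D$ be a convex open set with smooth boundary, and let $x_0\in Q\Subset Q'\Subset D'$. Let $\rho_k$ be the minimum of $T$, $\tau_{D'}$, $\bar\tau_Q$ and the exit time of $\pi_t$ from $Q'$. Lemma 4 applies by (15). Write $F=F_{D'}$ and set

$$
\lambda(t,x)=F(x,V(t,x)),\qquad H_t=1-F(\pi_t,\chi_t).
$$

By (F1), $0\le H_t\le1$, $H_0=1$ and $H_t=1+O(R_t)$ on $[0,\rho_k]$.

We claim that Itô's formula holds for $F(\pi_t,\chi_t)$, with the integrands set to zero where $\chi_t=0$. Apply it to the smooth function $F_\delta=\delta\,\omega(F/\delta)$, where $\omega$ is smooth, vanishes near zero and satisfies $\omega(s)=s$ for $s\ge1$. Note that $\delta^{-1}|\omega''(F/\delta)|\le C/|z|$. By (F3), for $x\in\operatorname{cl}Q'$ and bounded $z$, we have $\partial_z^2F_\delta=O(1/|z|)$, and the other derivatives up to order two are bounded, all uniformly in $\delta$. For fixed $k$, the diffusion coefficient of $\chi_t$ is bounded by a multiple of $|\chi_t|$. All integrands are thus bounded uniformly in $\delta$, and dominated convergence as $\delta\to0$ proves the claim.

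By (8), the diffusion coefficient of $\chi_t$ is $\sigma_t=-k\chi_t+O(|\chi_t|)$. Since $\partial_z^2F(\pi_t,\chi_t)\,\chi_t=0$,

$$
\sigma_t^\top\,\partial_z^2F(\pi_t,\chi_t)\,\sigma_t=O(|\chi_t|)
$$

uniformly in $k$. By (7), (8) and (F3), all the remaining terms are $O(R_t)$, except for $\partial_zF\,V$. Therefore

$$
dH_t=\big[-\mathbf 1_{\{\chi_t\ne0\}}\,\partial_zF(\pi_t,\chi_t)V(t,\pi_t)+O(R_t)\big]dt+O(R_t)\,dW_t .
$$

Again by (F3),

$$
c_t:=\lambda(t,\pi_t)-\mathbf 1_{\{\chi_t\ne0\}}\,\partial_zF(\pi_t,\chi_t)V(t,\pi_t)\ge0 .
$$

Moreover $F$ is locally Lipschitz, so $\lambda(t,\pi_t)=\lambda(t,\bar x_t)+O(R_t)$. Thus (10) holds, and Lemma 5 gives $\liminf_k\mathbb E[G_{\rho_k}H_{\rho_k}]\ge\mathbb EZ$.

It remains to examine how the process is stopped.

- If $\rho_k=\bar\tau_Q$, then $G_{\rho_k}=0$.
- If $\rho_k=\tau_{D'}$, then $H_{\rho_k}=0$ by (F1).
- If $\pi_{\rho_k}\in\partial Q'$, then $|\pi_{\rho_k}-\bar x_{\rho_k}|\ge\operatorname{dist}(Q,\partial Q')$. By Lemma 4 this has vanishing probability.
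- Otherwise $\rho_k=T<\tau_D$, $G_T=1$ and $H_T\le1-|\chi_T|/\operatorname{diam}D$.

Hence the left-hand side of (14) is at least $\mathbb EZ$. Let $Q\uparrow D'$ and then $D'\uparrow D$. By (F4) and monotone convergence, $\mathbb EZ\to J(D)$. ∎

The two propositions together solve Problem 1.

**Theorem 1.** Under Assumptions 1–3,

$$
P^*(D)=\mathbb E\Big[\exp\Big(-\int_0^TF_D\big(\bar x_t,V(t,\bar x_t)\big)dt\Big);\ \bar\tau_D>T\Big].
$$

Under the feedback (12), for every $\varepsilon>0$, both $\mathbb P(S_\varepsilon(u^k))$ and $\mathbb P(\tau_D>T)$ converge to $P^*(D)$ as $k\to\infty$.

*Proof.* Apply the feedback (12). By (13), $\mathbb P(\tau_D>T)-\mathbb P(S_\varepsilon(u^k))\to0$ for every $\varepsilon>0$. Together with (14) and Proposition 1, this gives

$$
J(D)\le\liminf_k\mathbb P(\tau_D>T)\le\limsup_k\mathbb P(\tau_D>T)\le P^*(D)\le J(D).\qquad∎
$$

*Remark 3.* The matrix $g$ enters the formula only through $f_0=f+gu_0$. In particular, if $l\equiv0$, the optimal probability does not depend on $g$ and is unchanged when $m$ is multiplied by a nonzero constant. This concerns the limit $\varepsilon\to0$ for a fixed plant. No uniformity in the noise intensity is claimed.

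### B. Tracking in probability and peaking

We now remove the state constraint. In the next statement, the tracking error and the peak $\sup_{t\le T}|x_t|$ are taken to be infinite if the state explodes.

**Corollary 1.** Let Assumption 1 hold with $U=\mathbb R^n$, let Assumption 2(a) hold, and suppose that $\bar x_t$ almost surely does not explode on $[0,T]$. Set $M=\sup_{t\le T}|\bar x_t|$ and $L=\int_0^T|V(t,\bar x_t)|dt$.

1. Under (12), as $k\to\infty$, $\int_0^T|y_t-y_R(t)|dt\to0$ in probability, and $x_t\to\bar x_t$ in probability for each $t\in[0,T]$.
2. Consider any sequence of causal inputs for which $\int_0^T|y_t-y_R(t)|dt\to0$ in probability. Then, for all $a>|x_0|$,
$$
\liminf_k\ \mathbb P\Big(\sup_{t\le T}|x_t|\ge a\Big)\ge\mathbb E\big[1-e^{-L/(a+M)}\big].
$$
If $\mathbb P(L>0)>0$, then $\mathbb E\sup_{t\le T}|x_t|\to\infty$.

*Proof.* Let $D$ be the open ball of radius $a$ centred at the origin. Assumption 3 holds if $\mathbb P(M=a)=0$, which excludes only countably many radii. The bounds

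$$
\frac{|z|}{a+|x|}\le F_D(x,z)\le\frac{|z|}{a-|x|}
$$

show that $J(D)\le\mathbb E\,e^{-L/(a+M)}$ and that $J(D)\to1$ as $a\to\infty$.

Under (12), Theorem 1 gives $\mathbb P(\tau_D>T)\to J(D)$. Comparing with (14), we find that $\chi_T\mathbf 1_{\{\tau_D>T\}}\to0$ in probability. By (15) and Lemma 4 with $Q=D$, the same holds for $(\pi_T-\bar x_T)\mathbf 1_{\{\tau_D\wedge\bar\tau_D>T\}}$. Using (13) and letting $a\to\infty$ proves item 1 for $t=T$. Earlier times follow by shortening the horizon.

For the sequence in item 2, $\limsup_k\mathbb P(\tau_D>T)\le P^*(D)=J(D)$. This proves the inequality outside the excluded radii, and for those it follows by approximation from above. If $\mathbb P(L>0)>0$, the right-hand side is not integrable in $a$ at infinity. Fatou's lemma gives the last claim. ∎

Item 1 is the mode of convergence required for practical feedback linearisation in [2]. In the global setting it is therefore achievable with the input in the diffusion, at the cost of the heavy-tailed peak in item 2.

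## VI. Illustrative Examples

**A point with a noisy actuator.** Let $dx_t=u_t(dt+\kappa\,dW_t)$ and $y_t=x_t\in\mathbb R^n$, with $\kappa\ne0$. Let $y_R$ be a $C^1$ curve in $D$ starting at $x_0$. Then $\bar x_t=y_R(t)$ and $V=-\dot y_R$, so $-\log P^*(D)$ is the Funk length of the reference traversed backwards. For the unit ball,

$$
F_D(x,z)=\frac{\sqrt{(1-|x|^2)|z|^2+(x^\top z)^2}}{1-|x|^2}+\frac{x^\top z}{1-|x|^2}.
$$

The first term is the metric of the Klein model of hyperbolic space, and the second is an exact differential. If $\ell$ is the hyperbolic length of $y_R$, then

$$
P^*(D)=\sqrt{\frac{1-|y_R(0)|^2}{1-|y_R(T)|^2}}\;e^{-\ell}.
$$

The optimal probability of following a closed curve is thus $e^{-\ell}$, whatever the speed and the value of $\kappa\neq0$. For one lap of a centred circle of radius $a$, $\ell=2\pi a/\sqrt{1-a^2}$. The probability is about $0.53$ for $a=0.1$ and $0.027$ for $a=0.5$.

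**A double integrator.** Let

$$
dx_1=x_2\,dt,\qquad dx_2=u\,dt+(\sigma+\kappa u)\,dW_t,\qquad y=x_1,
$$

with $x_0=0$, $y_R\equiv0$ and $D=(-a,a)\times(-c,c)$. For $\kappa=0$, the law $u=-kx_2$ gives $P^*(D)=1$. For $\kappa\ne0$ we have $V=(0,-\sigma/\kappa)^\top$, and Theorem 1 gives

$$
P^*(D)=\exp\Big(-\frac{|\sigma|T}{|\kappa|c}\Big).
$$

If $\sigma\ne0$, this tends to zero as $\kappa\to0$. For arbitrarily accurate tracking, the case $m\equiv0$ treated in [2] is therefore a singular limit.

**Random internal dynamics.** Let $dx_1=(x_2+u)dt+\kappa u\,dW_t$, $dx_2=dW_t$ and $y=x_1$, with $\kappa\ne0$. Take $x_0$, $y_R$ and $D$ as in the previous example. Then $\bar x_t=(0,W_t)^\top$ and $V(t,\bar x_t)=(W_t,0)^\top$, so

$$
P^*(D)=\mathbb E\Big[e^{-\frac1a\int_0^T|W_t|dt};\ \sup_{t\le T}|W_t|<c\Big].
$$

**Failure of the formula without (A3).** Let $dx_1=dt+u\,dW_t$, $dx_2=2x_1(dt+u\,dW_t)$ and $y=x_1$. Take $x_0=0$, $y_R\equiv0$ and the unit disc for $D$. With $\eta=x_1^2-x_2$, all the hypotheses hold except $m^\top\partial^2\eta\,m=0$. Here $\bar x_t\equiv0$ and $V(t,0)=(1,0)^\top$, so $J(D)=e^{-T}$.

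However, $d\eta=u^2dt$. On $\{\tau_D>T\}$ we thus have $\int_0^Tu^2dt\le2$ and $\int_0^Tu\,dW_t\le1-T$. For $T>1$, the exponential martingale inequality gives $P^*(D)\le e^{-(T-1)^2/4}$. This is smaller than $J(D)$ for $T\ge6$.

## VII. Conclusions

Under Assumptions 1–3, we have determined the best probability of arbitrarily accurate tracking inside a convex set, over all causal controllers. The drift that remains after the noise has been cancelled produces a failure rate equal to its Funk norm, and high-gain state feedback achieves this rate in the limit. Several independent Brownian motions, internal dynamics that violate (A3), and the optimum at a fixed positive tolerance are not covered by these results.

## Appendix

### A. Proof of Lemma 3

The matrix $m$ has full column rank on the compact set $\operatorname{cl}D$. Hence, for some $c>0$, the drift of $|x_t|^2$ satisfies

$$
2x_t^\top(f_0+gv_t)+|l_0+mv_t|^2\ge c|v_t|^2-C .
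$$

Stop at $T\wedge\tau_D$, or earlier when $\int_0^t|v_s|^2ds$ reaches $N$, and take expectations. Since $x_t$ is bounded, letting $N\to\infty$ gives (9).

For the second claim, fix $i$. Set $\nu=r_i-1$, $\tilde y=y_i-y_{R,i}$ and $e_t=\psi_i(x_t)-\psi_{R,i}(t)$, so that $e=\tilde y^{(\nu)}$. By (6), it suffices to bound $\mathbb E\int_0^\rho|e_t|dt$. This is immediate if $\nu=0$, so let $\nu\ge1$. For $0\le s\le\nu$, equation (3) gives

$$
\mathbb E|x_{(t+s)\wedge\rho}-x_{t\wedge\rho}|^2\le C\,\mathbb E\int_{t\wedge\rho}^{(t+s)\wedge\rho}(1+|v_{t'}|^2)\,dt' .
$$

Integrate over $t\in[0,T]$ and use (9) and the Cauchy–Schwarz inequality. Since $\psi$ and $\psi_R$ are Lipschitz on $\operatorname{cl}D$ and $[0,T]$ respectively,

$$
\mathbb E\int_0^{(\rho-s)^+}|e_{t+s}-e_t|\,dt\le C\sqrt s .
$$

Let $\Delta_\delta$ be the forward difference with step $\delta\le1$. For $0\le t\le\rho-\nu\delta$,

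$$
\delta^{-\nu}\Delta_\delta^\nu\tilde y(t)=\int_{[0,1]^\nu}e_{t+\delta(s_1+\dots+s_\nu)}\,ds_1\cdots ds_\nu .
$$

The left-hand side has $L^1$ norm at most $2^\nu\varepsilon\delta^{-\nu}$. The right-hand side differs from $e_t$ by at most $C\sqrt\delta$ in expected $L^1$ norm. The rest of $[0,\rho]$ has length at most $\nu\delta$, and $e$ is bounded. Therefore

$$
\mathbb E\int_0^\rho|e_t|dt\le C\big(\varepsilon\delta^{-\nu}+\sqrt\delta\big).
$$

The choice $\delta=\varepsilon^{2/(2\nu+1)}$ completes the proof. ∎

### B. Proof of Lemma 4

Let $\sigma_t$ be the diffusion coefficient in (8), and let $\delta\in(0,1]$. The function $\sum_i(\chi_i^2+\delta^2)^{1/2}$ is convex, and its gradient is bounded uniformly in $\delta$. Its Hessian is at least $I/(3\delta)$ where $|\chi|\le\delta$. Itô's formula, (8) and (9) thus give

$$
\mathbb E\int_0^{\rho_k}|\sigma_t|^2\,\mathbf 1_{\{|\chi_t|\le\delta\}}\,dt\le C\delta ,
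$$

with $C$ independent of $\delta$. By (8), $|v_t|\le C(|\sigma_t|+|\chi_t|)$. Split the integral of $|v_t|$ according to whether $|\chi_t|\le\delta$. The Cauchy–Schwarz and Markov inequalities, with (9), yield

$$
\mathbb E\int_0^{\rho_k}|v_t|dt\le C\sqrt\delta+C\Big(\frac1\delta\,\mathbb E\int_0^{\rho_k}|\chi_t|dt\Big)^{1/2}.
$$

Letting $k\to\infty$ and then $\delta\to0$ shows that $\mathbb E\int_0^{\rho_k}|v_t|dt\to0$.

By (4) and (7), the difference $q_t=\pi_t-\bar x_t$ satisfies $q_0=0$ and

$$
dq_t=O(|q_t|+|\chi_t|+|v_t|)\,dt+O(|q_t|+|\chi_t|)\,dW_t .
$$

Let $\rho_k'$ be the minimum of $\rho_k$ and the first time at which $\int_0^t(|\chi_s|+|v_s|)ds=\delta$. Since $\chi$ is bounded, $\int_0^{\rho_k'}|\chi_t|^2dt\le C\delta$. Doob's and Gronwall's inequalities give $\mathbb E\sup_{t\le\rho_k'}|q_t|^2\le C\delta$.

For each $\delta$ we have $\mathbb P(\rho_k'<\rho_k)\to0$. Hence $\sup_{t\le\rho_k}|q_t|\to0$ in probability. As $q$ is bounded, it follows that $\mathbb E\int_0^{\rho_k}R_t\,dt\to0$. ∎

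### C. Proof of Lemma 5

The variable $Z$ is a bounded functional of $W$. By Itô's representation theorem,

$$
dG_t=\lambda(t,\bar x_t)G_t\,dt+\gamma_t\,dW_t,\qquad\mathbb E\int_0^{T\wedge\bar\tau_Q}\gamma_t^2dt<\infty .
$$

The process $\gamma$ is a functional of $W$ that does not depend on the input. By (10) and $H_t=1+O(R_t)$,

$$
d(G_tH_t)=\big[G_tc_t+O\big((1+|\gamma_t|)R_t\big)\big]dt+\big[\gamma_tH_t+O(R_t)\big]dW_t .
$$

By (9), $\mathbb E\int_0^{\rho_k}R_t^2dt\le C$, so the stochastic integral has zero mean. Moreover, for every $N>0$,

$$
\mathbb E\int_0^{\rho_k}(1+|\gamma_t|)R_t\,dt\le(1+N)\,\mathbb E\int_0^{\rho_k}R_t\,dt+C\Big(\mathbb E\int_0^{T\wedge\bar\tau_Q}\gamma_t^2\,\mathbf 1_{\{|\gamma_t|>N\}}dt\Big)^{1/2}.
$$

By Lemma 4, the right-hand side vanishes as $k\to\infty$ and then $N\to\infty$. Consequently

$$
\mathbb E[G_{\rho_k}H_{\rho_k}]=\mathbb EZ+\mathbb E\int_0^{\rho_k}G_tc_t\,dt+o(1).
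$$

Since $G_tc_t\ge0$, both claims follow. ∎
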